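\documentclass[a4paper,11pt]{amsproc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Sf}{\Sigma_{\rm f}}
\newcommand{\xf}{x_{\rm f}}
\newcommand{\rf}{\rho_{\rm f}}
\newcommand{\Vs}{V_{\rm stop}}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1} (#2).}

\title[The Price of Synchronization]{The Price of Synchronization in Continuous-Time Covariance Steering: Common Final Times versus Stopping Times}
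\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much is lost when a stochastic linear system is steered between two centered Gaussian laws on $\mathbb R^n$ with one deterministic final time, instead of an arbitrary stopping time and an arbitrary nonlinear, randomized controller. The noise may be degenerate and need not match the control channel. We assume uniformly well-conditioned data, an effective time penalty of order $n$, and endpoint covariances at Frobenius distance of order $\sqrt n$. Up to constants independent of $n$, the loss is then bounded above and below by an explicit functional of the scalar fixed-horizon value function. It is always $O(\sqrt n)$, this order is attained, and it is $O(1)$ when the value function has uniform quadratic growth about its minimizer. In every dimension, for a positive effective time penalty, the loss vanishes exactly when the optimal co-state is constant. These results give the exact order of the loss for swarms of identical agents. Under analogous assumptions on mixtures of $K$ Gaussians, componentwise steering with individually optimized final times solves the full control-and-stopping problem to within $O(\sqrt{n\log(2nK)})$.
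\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A controller that must deliver a stochastic system to a prescribed distribution decides both how to act and when to stop. If each realization may stop at its own time, the task is a controlled Skorokhod embedding problem, and its optimality conditions form a free-boundary problem in $n$ state variables. Selim, Liu, Ganguly and Tsiotras \cite{SLGT} study a much simpler version for linear dynamics and Gaussian endpoints, in which the final time is optimized but deterministic. This version needs only a Riccati boundary value problem and a scalar search.

In a Gaussian-mixture example, those authors observe that the cost drops when each pair of components receives its own final time. They call the saving the \emph{price of synchronization} \cite[\S7.3]{SLGT}. Both policies in that comparison are restricted. Here we compare a common final time with \emph{all} controls and stopping times. This is the relevant comparison in
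\begin{itemize}
\item[(app-a)] guidance problems in which a maneuver could be ended by an observed event;
\item[(app-b)] large teams whose supervisor could end the mission after watching every agent;
\item[(app-c)] high-dimensional multimodal transport, where componentwise policies are tractable and the free-boundary problem is not.
\end{itemize}

\subsection{Related Literature}

Finite-horizon covariance steering in continuous time was developed by Chen, Georgiou and Pavon \cite{CGP}. Liu and Tsiotras \cite{LT} proved existence and uniqueness for distinct control and noise channels. For a free deterministic final time, \cite{SLGT} gives a transversality condition, a large-horizon analysis and a line-search method, and \cite{Pil} gives a sequential convex programming method.

For random final times, Dweik, Ghoussoub, Kim and Palmer \cite{DGKP} study Brownian motion with a controlled drift. They prove duality and, under further conditions, dual attainment and optimality of hitting times. Selim, Ganguly, Pakniyat and Tsiotras \cite{SGPT} derive first-order conditions for both common and state-dependent stopping. We know of no earlier estimate of the gap between the two optimal values for general linear systems.

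Componentwise policies for mixtures with a fixed horizon appear in \cite{GRT,RLT}, among other works. The closest result to our mixture theorem is due to Huang \cite{Hua}. It gives their asymptotic error for Schr\"odinger bridges, for small noise or large separation, with the dimension and horizon fixed. The gain there comes from cutting a Gaussian component into pieces, and one of our lower bounds uses a related cut to choose between two horizons. Our rates also have an analogue in mean field control, where convergence is faster if the limiting optimizer is unique and stable \cite{CJMS}.

\subsection{Issues and Proposed Approach}

For each fixed horizon $T$, completing the square gives a pathwise lower bound on the cost. We evaluate this family of bounds at $T=\tau$, subtract a mean-zero term, and control the remainder uniformly in $T$. This follows the pathwise approach to optimal stopping in \cite{Rog}, combined with the chaining and peeling arguments of empirical process theory \cite{VW}.

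\subsection*{Structural Subtleties}
\begin{itemize}
\item[(st-a)] \emph{Anticipation:} the Riccati solution for the horizon $\tau$ is not adapted, so optional stopping does not remove the stochastic integral.
\item[(st-b)] \emph{Cancellation:} individual terms fluctuate on the scale $\sqrt n$, while the answer is often of order one.
\item[(st-c)] \emph{Unmatched noise:} the dependence of the co-state on $T$ must be controlled uniformly in $n$ without a closed formula. Our argument needs more than the natural Frobenius bound. We obtain a Schatten-$p$ bound with $p>2$ by adapting Meyers' interpolation argument \cite{Mey}.
\item[(st-d)] \emph{Exact terminal law:} stopping a linear closed loop at a random time generally destroys Gaussianity, so better policies have to be constructed.
\end{itemize}

\subsection{Key Questions and Technical Contributions}

We address three questions.
\begin{itemize}
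\item[(Q-a)] How much can arbitrary stopping improve on the best common final time?
\item[(Q-b)] When is a common final time exactly optimal?
\item[(Q-c)] Does the componentwise quantity of \cite{SLGT} measure the true gain from stopping?
\end{itemize}
Our answers are as follows.
\begin{itemize}
\item[(C-a)] Suppose the data are well conditioned, and the effective time penalty and squared endpoint separation are of order $n$. Theorem~\ref{thm:main} characterizes the price, up to dimension-free constants, through the fixed-horizon value function alone. The price is $O(\sqrt n)$, and it is $O(1)$ under uniform quadratic growth.
\item[(C-b)] If the effective time penalty is positive, the price is zero exactly when the optimal co-state solves the algebraic Riccati equation (Theorem~\ref{thm:exact}). Otherwise, for $N$ identical agents stopped together, it has order $N^{(k-1)/(2k-1)}$ at a unique minimum of order $2k$, and order $\sqrt N$ if there are several optimal times (Corollary~\ref{cor:swarm}).
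\item[(C-c)] For $K$-component mixtures satisfying analogous conditioning and separation assumptions, the two componentwise costs of \cite{SLGT} are within $O(\sqrt{n\log(2nK)})$ of the corresponding unrestricted optima (Theorem~\ref{thm:mix}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prob} formulates the problem, and Section~\ref{sec:fixed} gives the fixed-horizon estimates. Sections~\ref{sec:main} and~\ref{sec:mix} state the results for Gaussian and mixture endpoints. Section~\ref{sec:ex} contains three examples. The proofs are in Appendices~\ref{app:A}--\ref{app:C}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For an $n\times n$ matrix and $p\ge2$, the normalized Schatten norm is $\|M\|_{(p)}=(n^{-1}\tr (M^*M)^{p/2})^{1/p}$. It satisfies
\begin{equation}\label{eq:norms}
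\|M\|_{(p)}\le\|M\|\le n^{1/p}\|M\|_{(p)},\qquad \|M\|_{\rm F}\le\sqrt n\,\|M\|_{(p)} .
\end{equation}
For a random vector, $\|y\|_{L^q}=(\E|y|^q)^{1/q}$. The quadratic Wasserstein distance is $\mathcal W_2$, and $y_+=\max\{y,0\}$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the number $L$ in Assumption~\ref{ass}, and not on any dimension.

\section{Problem Formulation}\label{sec:prob}

\subsection{The Central Problem}

Consider the system and realized cost
\begin{equation}\label{eq:sde}
\dd x=(Ax+Bu)\dd t+\Gamma\dd w,\qquad
J=\frac12\int_0^\tau\bigl(\varpi+x^\top Qx+u^\top Ru\bigr)\dd t ,
\end{equation}
where $x\in\mathbb R^n$, $\varpi\ge0$, $Q\succeq0$ and $R\succ0$. Put
\[
D=\Gamma\Gamma^\top,\qquad G=BR^{-1}B^\top,\qquad W(s)=\int_0^se^{Ar}Ge^{A^\top r}\dd r .
\]
Let $\rho_0,\rf$ be the endpoint laws. An \emph{admissible policy} consists of a filtered probability space, an $(\mathcal F_t)$-Brownian motion $w$, an $\mathcal F_0$-measurable initial state $x_0\sim\rho_0$, a progressively measurable control $u$, and a stopping time $\tau$, such that
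\[
\E\int_0^\tau(1+|x|^2+|u|^2)\dd t<\infty,\qquad \xf:=x(\tau)\sim\rf .
\]
The filtration may contain additional randomness. Except in Section~\ref{sec:mix}, we take $\rho_0=\mathcal N(0,\Sigma_0)$ and $\rf=\mathcal N(0,\Sf)$.

\begin{problem}[Control and stopping]
Find $\Vs=\inf\E J$ over all admissible policies.
\end{problem}

\begin{problem}[Common final time]
Find $V^*=\inf_{T>0}V(T)$, where $V(T)=\inf\E J$ over admissible policies with $\tau\equiv T$.
\end{problem}

\begin{definition}
The \emph{price of synchronization} is $\Delta=V^*-\Vs\ge0$.
\end{definition}

For controllable $(A,B)$, the algebraic Riccati equation
\begin{equation}\label{eq:are}
\mathcal R(P):=A^\top P+PA+Q-PGP=0
\end{equation}
has a maximal symmetric solution $P_+$, and $P_+\succeq0$ \cite{Wil}. We call
\[
\lambda=\varpi+\tr(P_+D)
\]
the \emph{effective time penalty}. It is positive if $\varpi>0$, and also if $Q\succ0$ and $D\ne0$.

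\begin{assumption}[Standing assumptions]\label{ass}
For some $L\ge1$:
\begin{itemize}
\item[(a)] $\|A\|,\|G\|,\|D\|,\|Q\|\le L$ and $W(1)\succeq L^{-1}I$;
\item[(b)] $n/L\le\lambda\le Ln$;
\item[(c)] $L^{-1}I\preceq\Sigma_0,\Sf\preceq LI$;
\item[(d)] $\|\Sf-\Sigma_0\|_{\rm F}^2\ge n/L$.
\end{itemize}
\end{assumption}

Every controllable problem with $\lambda>0$ and distinct positive-definite endpoint covariances satisfies Assumption~\ref{ass} for some $L$. The number $L$ serves to make the estimates uniform over families of growing dimension. No product structure or commutativity is assumed, and $D$ may be singular.

\section{Deterministic Reformulation and Fixed-Horizon Estimates}\label{sec:fixed}

\begin{fact}[{\cite{LT}; see also \cite[Fact 3.1]{SLGT}}]\label{fact:bvp}
If $(A,B)$ is controllable, $T>0$ and $\Sigma_0,\Sf\succ0$, then
\begin{gather*}
\dot\Pi=-\mathcal R(\Pi),\qquad \dot\Sigma=(A-G\Pi)\Sigma+\Sigma(A-G\Pi)^\top+D,\\
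\Sigma(0)=\Sigma_0,\qquad\Sigma(T)=\Sf
\end{gather*}
has a unique symmetric solution $(\Pi_T,\Sigma_T)$ on $[0,T]$.
\end{fact}

\begin{proposition}[Normalization]\label{prop:norm}
Under Assumption~\ref{ass}, replace $(A,B,Q,R,\varpi)$ by $(A-GP_+,BR^{-1/2},0,I,\lambda)$. The expected costs of all admissible policies change by the same constant, and $\Pi_T$ becomes $\Pi_T-P_+$. The new problem satisfies Assumption~\ref{ass} with a constant depending only on $L$.
\end{proposition}

For the rest of this section, and in all subsequent proofs, we therefore take $Q=0$, $R=I$ and $\varpi=\lambda$. Define
\[
\mathcal Q_0(M)=\tfrac12\bigl(x_0^\top Mx_0-\tr M\Sigma_0\bigr),\qquad
\mathcal Q_{\rm f}(M;y)=\tfrac12\bigl(y^\top My-\tr M\Sf\bigr).
\]
For any control of finite energy on $[0,T]$, whatever the law of $x(T)$, It\^o's formula for $x^\top\Pi_Tx$ gives
\begin{equation}\label{eq:id}
\begin{split}
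\frac12\int_0^T(\lambda+|u|^2)\dd t={}&V(T)+\mathcal Q_0(\Pi_T(0))-\mathcal Q_{\rm f}(\Pi_T(T);x(T))\\
&+\int_0^Tx^\top\Pi_T\Gamma\dd w+\mathcal E_T ,
\end{split}
\end{equation}
where $\mathcal E_T=\frac12\int_0^T|u+B^\top\Pi_Tx|^2\dd t$ and
\begin{equation}\label{eq:V}
2V(T)=\lambda T+\tr(\Pi_T(0)\Sigma_0)-\tr(\Pi_T(T)\Sf)+\int_0^T\tr(\Pi_TD)\dd t .
\end{equation}
Taking expectations in \eqref{eq:id} confirms that \eqref{eq:V} is the fixed-horizon value and that $u=-B^\top\Pi_Tx$ attains it.

\begin{proposition}[Dimension-free regularity]\label{prop:reg}
Let Assumption~\ref{ass}(a)--(c) hold, and let $0<a\le b$. There are $C$ and $p\in(2,\infty)$, depending only on $L,a,b$, such that
\begin{equation}\label{eq:reg}
\|\Pi_T(t)\|\le C,\qquad
\|\Pi_T(t)-\Pi_{T'}(t')\|_{(p)}\le C\bigl(|T-T'|+|t-t'|\bigr)
\end{equation}
for $T,T'\in[a,b]$, $t\in[0,T]$ and $t'\in[0,T']$. The function $V$ is real analytic on $(0,\infty)$, and
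\begin{equation}\label{eq:Vprime}
2V'(T)=\lambda+\tr(\Pi_T(0)D)+\tr\bigl(\mathcal R(\Pi_T(0))\Sigma_0\bigr).
\end{equation}
On $[a,b]$, both $V$ and $V'$ are bounded by $Cn$ and are $Cn$-Lipschitz.
\end{proposition}

The derivative $V'$ is the Hamiltonian studied in \cite{SLGT}. What we need from Proposition~\ref{prop:reg} is the uniformity in $n$.

\begin{lemma}[Very short and very long horizons]\label{lem:far}
Let Assumption~\ref{ass} hold, and let $\gamma>0$. There are $0<a<1<b$ and $C$, depending only on $L,\gamma$, such that $V(T)\ge\gamma n$ for $T\notin[a,b]$, and every admissible policy satisfies
\[
\PP\bigl(\tau\notin[a,b],\ J<\gamma n\bigr)\le C/n .
\]
\end{lemma}

Propositions~\ref{prop:norm} and~\ref{prop:reg} and Lemma~\ref{lem:far} are proved in Appendix~\ref{app:A}. Since $V(1)\le Cn$, we can fix $\gamma=\gamma(L)$ with $\gamma n\ge V(1)+n$, and we fix the corresponding $a,b$. In particular, $V$ attains its minimum, and every minimizer lies in $[a,b]$.

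\section{The Price of Synchronization for Gaussian Endpoints}\label{sec:main}

The statements below refer to the original data in \eqref{eq:sde}.

\subsection{A Two-Sided Characterization}

Fix any minimizer $T^*$ of $V$, and put
\[
U(T)=V(T)-V^*,\qquad U(0)=+\infty,\qquad d(T)=\min\{1,|T-T^*|\}.
\]

\begin{definition}[Fluctuation profile]
For $s>0$, let
\[
\Phi(s)=\sup_{T>0,\ T\ne T^*}\ \sqrt n\,d(T)\,\exp\Bigl(-\frac{U(T)^2}{s\,n\,d(T)^2}\Bigr).
\]
\end{definition}

To interpret $\Phi$, note that switching from $T^*$ to $T$ costs $U(T)$ on average. The realized difference fluctuates on the scale $\sqrt n\,d(T)$, and the exponential estimates the chance that a fluctuation pays for the switch. The main theorem shows that a single binary choice of this kind is, up to constants, as good as any stopping rule.

\begin{theorem}[Price of synchronization]\label{thm:main}
Under Assumption~\ref{ass}, there are $c,C>0$, depending only on $L$, such that
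\begin{equation}\label{eq:main}
c\,\Phi(c)-C\ \le\ \Delta\ \le\ C\,\Phi(C)+C .
\end{equation}
Moreover, every admissible policy satisfies
\begin{equation}\label{eq:rigid}
\E J\ \ge\ V^*+\tfrac12\,\E\min\{U(\tau),n\}-C\,\Phi(C)-C .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:B}. Step~1 splits the cost into a mean-zero term, a Gaussian fluctuation and a policy-dependent remainder. Step~2 absorbs the remainder into the excess energy $\mathcal E_T$. Steps~3 and~4 bound the fluctuation and prove \eqref{eq:rigid}. Steps~5 and~6 construct a policy with two possible final times and prove the lower bound.

\begin{corollary}\label{cor:rates}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(a)] One has $\Delta\le C\sqrt n$. If $\varpi\ge n/L$, then $\Vs\ge(1-C/\sqrt n)V^*$.
\item[(b)] Suppose that $U(T)\ge\kappa n\,d(T)^2$ for all $T>0$, where $0<\kappa\le1$. Then $\Delta\le C/\kappa$, and every admissible policy with $\E J\le V^*$ satisfies $\E\,d(\tau)^2\le C/(\kappa^2n)$.
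\end{itemize}
\end{corollary}

\begin{proof}
For (a), use $\Phi\le\sqrt n$ and $V^*\ge\varpi a/2$. For (b), use $\Phi(s)\le\sup_{y\ge0}ye^{-\kappa^2y^2/s}\le\sqrt s/\kappa$ in \eqref{eq:main} and \eqref{eq:rigid}.
\end{proof}

\subsection{Exact Optimality of a Common Final Time}

The next result decides whether the price is zero, which the additive constant in \eqref{eq:main} leaves open.

\begin{theorem}[Vanishing price]\label{thm:exact}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:small}
\Delta\ \ge\ \frac cn\,\|\dot\Pi_{T^*}(0)\|_{\rm F}^2 .
\end{equation}
For every controllable problem with $\lambda>0$ and distinct $\Sigma_0,\Sf\succ0$, one has $\Delta=0$ if and only if $\Pi_{T^*}$ is constant, that is, if and only if it solves \eqref{eq:are}.
\end{theorem}

The proof is in Appendix~\ref{app:C}.

\subsection{Swarms of Identical Agents}

Fix a controllable single-agent problem with $\lambda>0$ and distinct $\Sigma_0,\Sf\succ0$. Let $v$ be its fixed-horizon value function. Take $N$ copies with independent noises, add their costs, and prescribe the endpoint laws $\rho_0^{\otimes N}$ and $\rf^{\otimes N}$. All agents stop together, but the stopping time and each control may depend on all trajectories. Let $\Delta_N$ be the price of synchronization for this system.

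\begin{corollary}[Classification for swarms]\label{cor:swarm}
If the single-agent co-state is constant at some minimizer of $v$, then $\Delta_N=0$ for all $N$. Otherwise, exactly one of the following holds:
\begin{itemize}
\item[(a)] $v$ has a unique minimizer, $v-\min v$ vanishes there to order exactly $2k$ for some $k\ge1$, and $\Delta_N\asymp N^{(k-1)/(2k-1)}$;
\item[(b)] $v$ has more than one minimizer, and $\Delta_N\asymp\sqrt N$.
\end{itemize}
The implied constants depend only on the single-agent problem.
\end{corollary}

\begin{proof}
Assumption~\ref{ass} holds with $L$ independent of $N$. The co-state is block diagonal, and $V=Nv$. Theorem~\ref{thm:exact} gives $\Delta_N=0$ in the constant case and $\inf_N\Delta_N>0$ otherwise. The latter bound allows us to absorb the additive constants in \eqref{eq:main}.

Since $v$ is analytic and nonconstant, each minimum has finite even order. In case (a), $U\asymp Nd^{2k}$ near $T^*$. The corresponding lower bound holds for all $T$, by compactness and Lemma~\ref{lem:far}. The supremum defining $\Phi(s)$ therefore has the order obtained at $d\asymp N^{-1/(4k-2)}$, which is $N^{(k-1)/(2k-1)}$. In case (b), evaluation at a second minimizer gives $\Phi(s)\asymp\sqrt N$.
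\end{proof}

\section{The Price of Synchronization for Gaussian Mixtures}\label{sec:mix}

Let $\rho_0=\sum_iw_i^0\mathcal N(m_0^i,\Sigma_0^i)$ and $\rf=\sum_jw_j^{\rm f}\mathcal N(m_{\rm f}^j,\Sf^j)$ have at most $K$ components each. Let $V_{ij}(T)$ be the fixed-horizon value from component $i$ to component $j$, including the cost of moving the mean. The componentwise costs of \cite{SLGT} are
\[
C_{\rm sync}=\inf_{T>0}\min_\pi\sum_{i,j}\pi_{ij}V_{ij}(T),\qquad
C_{\rm ff}=\min_\pi\sum_{i,j}\pi_{ij}\inf_{T>0}V_{ij}(T),
\]
where $\pi$ ranges over couplings of $w^0$ and $w^{\rm f}$.

\begin{theorem}[Near-optimality of componentwise steering]\label{thm:mix}
Let Assumption~\ref{ass}(a),(b) hold. Suppose that all component covariances lie between $L^{-1}I$ and $LI$, that all component means have squared norm at most $Ln$, and that
\[
|m_{\rm f}^j-m_0^i|^2+\|\Sf^j-\Sigma_0^i\|_{\rm F}^2\ge n/L\qquad\text{for all }i,j .
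\]
Then
\[
0\le C_{\rm ff}-\Vs\le C\sqrt{n\log(2nK)},\qquad
0\le C_{\rm sync}-V^*\le C\sqrt{n\log(2nK)} .
\]
In particular, $|\Delta-(C_{\rm sync}-C_{\rm ff})|\le C\sqrt{n\log(2nK)}$.
\end{theorem}

The proof is in Appendix~\ref{app:C}. The weights are arbitrary, and components of the same mixture may overlap. For fixed $L$ and $K=e^{o(n)}$, at most $K^2$ scalar minimizations and one linear program thus solve the control-and-stopping problem to within $o(n)$.

\section{Examples}\label{sec:ex}

\subsection{Zero Price}

Take $n=1$, $A=0$, $B=\Gamma=Q=R=\varpi=1$ and $\Sf>\Sigma_0$. Completing the square with the solution $P=-1$ of \eqref{eq:are} gives
\[
\E J=\tfrac12(\Sf-\Sigma_0)+\tfrac12\E\int_0^\tau(u-x)^2\dd t
\]
for every admissible policy. The feedback $u=x$ reaches variance $\Sf$ at a deterministic time, so $\Delta=0$.

\subsection{Bounded Price}

Take $A=Q=D=0$, $B=R=\Sigma_0=I$, $\Sf=4I$ and $\varpi=n$. Then $V(T)=\frac n2(T+T^{-1})$ and $V^*=n$. Every policy satisfies $J\ge\sqrt n\,(|\xf|-|x_0|)$, with equality for straight motion from $x_0$ to $2x_0$ at speed $\sqrt n$. Hence $\Delta=n-\sqrt n\,\E|x_0|\to1/4$.

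\subsection{Price of Order $\sqrt n$}

Take one planar agent with
\[
A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=R=I,\qquad Q=D=0,
\]
and let $\Sigma_0=\operatorname{diag}(4,1)$ and $\Sf=e^{-A\varepsilon}\Sigma_0e^{-A^\top\varepsilon}$. Here $W(T)=TI$, so
\[
2v(T)=\varpi T+f(T)/T,\qquad f(T)=\mathcal W_2^2\bigl(\mathcal N(0,e^{AT}\Sigma_0e^{A^\top T}),\rf\bigr).
\]
As $\varepsilon\downarrow0$, we have $f(\varepsilon)=O(\varepsilon^2)$, while $f(\pi/2)$ has a positive limit. Fix $\varepsilon$ so small that $v(\varepsilon)<v(\pi/2)$ for all $\varpi>0$.

The function $f$ is positive on $[0,\pi/2]$ and vanishes at $\pi-\varepsilon$. Thus the continuous function $\varpi\mapsto\min_{T\le\pi/2}v-\min_{T\ge\pi/2}v$ is positive for small $\varpi$ and negative for large $\varpi$. At a zero of this function, $v$ has a minimizer on each side of $\pi/2$. Since \eqref{eq:main} then gives $\Delta_N\asymp\sqrt N$ as $N\to\infty$, the order in Corollary~\ref{cor:rates}(a) is sharp.

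\section{Conclusion}

Under Assumption~\ref{ass}, covariance steering with a common final time solves the controlled Skorokhod problem between Gaussian laws up to an error of at most order $\sqrt n$. The order of that error, up to an additive constant, can be read from the scalar function $V$. Under the assumptions of Theorem~\ref{thm:mix}, with subexponentially many components, any gain of order $n$ from stopping is already captured by assigning final times to pairs of components.

The regime $\lambda=0$, which contains the asymptotic Hamiltonian-zeros characterized in \cite{SLGT}, is not covered. We have not optimized the dependence on $L$ or the logarithm in Theorem~\ref{thm:mix}. Our lower bounds on $\Delta$ use randomization at time zero, while the upper bounds hold with or without it.

\appendix

\section{}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Put $\tilde u=R^{1/2}u+R^{-1/2}B^\top P_+x$. This substitution preserves admissibility and gives the stated dynamics. By It\^o's formula and \eqref{eq:are},
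\[
\E J=\tfrac12\E\bigl[x_0^\top P_+x_0-\xf^\top P_+\xf\bigr]+\tfrac12\E\int_0^\tau(\lambda+|\tilde u|^2)\dd t .
\]
The stochastic integral has mean zero by admissibility, and the first term depends only on $\rho_0,\rf$. Direct substitution shows that $\Pi-P_+$ solves the new Riccati equation exactly when $\Pi$ solves the old one. In particular, the new maximal algebraic solution is zero, so $\lambda$ is unchanged.

Apply the same completion of squares, without noise, to the minimum-energy transfer from $y$ to $0$ in unit time. It gives $y^\top P_+y\le C|y|^2$, so $\|P_+\|\le C$. Next, the minimum-energy transfer from $0$ to $y$ in unit time has $\int_0^1u^\top Ru\dd t\le L|y|^2$, and hence $\int_0^1|\tilde u|^2\dd t\le C|y|^2$. The new Gramian at time one is therefore at least $C^{-1}I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Constants in this proof may depend on $a,b$.

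\step{1}{Gramian bound}
Consider the entire functions $f$ that are nonnegative on $\mathbb R$ and satisfy $|f(z)|\le Le^{2L|z|}$ and $\int_0^1f\ge1/L$. This family is compact by Montel's theorem, and no member vanishes on an interval. Hence $\omega(s):=\min_f\int_0^sf$ is positive for $s>0$, nondecreasing, and depends only on $L$ and $s$. The family contains $z\mapsto\xi^\top e^{Az}Ge^{A^\top z}\xi$ for every unit vector $\xi$. Thus $W(s)\succeq\omega(s)I$.

\step{2}{Parametrization by the terminal co-state}
Let $S=\Pi(T)$, and let $s=T-t$ be the time to go. The Riccati solution exists on $[0,T]$ exactly when $I+W(s)S$ is invertible there. Since $W(s)^{-1}$ decreases from $+\infty$, this is equivalent to $S+W(T)^{-1}\succ0$. Define
\begin{gather*}
F(s)=(I+W(s)S)^{-1}e^{As},\qquad Y(s)=(I+W(s)S)^{-1}W(s),\\
\Lambda(s)=S(I+W(s)S)^{-1}.
\end{gather*}
Differentiation shows that $\Pi(T-s)=e^{A^\top s}\Lambda(s)e^{As}$, that $\Lambda$ is nonincreasing, and that $F(s)$ is the closed-loop transition matrix from $T-s$ to $T$. For $s>0$ we also have
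\begin{equation}\label{eq:Y}
Y(s)=(S+W(s)^{-1})^{-1}=\int_0^sFGF^\top\dd r,\qquad \Lambda=W^{-1}-W^{-1}YW^{-1}.
\end{equation}
The matrix $S_T=\Pi_T(T)$ is the unique such $S$ that solves
\begin{equation}\label{eq:end}
\Upsilon(T,S):=F(T)\Sigma_0F(T)^\top+\int_0^TF(s)DF(s)^\top\dd s=\Sf .
\end{equation}

\step{3}{Operator norm bound}
Take $T\in[a,b]$ and $S=S_T$. By \eqref{eq:end}, $\|F(T)\|\le L$. Hence $Y(T)=F(T)e^{-AT}W(T)$ is bounded by $C$. By \eqref{eq:Y}, $0\preceq Y(s)\preceq CI$ and $\|\Lambda(T)\|\le C$. Monotonicity gives $-CI\preceq\Lambda(s)\preceq\Lambda(0)=S$.

Suppose the largest eigenvalue $\theta$ of $S$ is positive, with unit eigenvector $\xi$. Since also $\Lambda(s)\preceq W(s)^{-1}$, we have $\|\Lambda(s)\|\le C+\min\{\theta,1/\omega(s)\}$. Moreover, $\xi^\top F(s)=\theta^{-1}\xi^\top\Lambda(s)e^{As}$. Equation \eqref{eq:end} yields
\[
\frac1L\le\xi^\top\Sf\,\xi\le\frac C{\theta^2}+C\int_0^b\min\Bigl\{1,\frac1{\theta^2\omega(s)^2}\Bigr\}\dd s .
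\]
The right side depends only on $\theta,L,a,b$, and tends to zero as $\theta\to\infty$ by dominated convergence. Thus $\|S\|\le C$. This proves the first bound in \eqref{eq:reg}. It also gives
\begin{equation}\label{eq:FY}
\|F(s)\|+\|F(s)^{-1}\|\le C,\qquad Y(T)\succeq cI .
\end{equation}

\step{4}{Schatten bound}
The derivative of $F(s)$ with respect to $S$ in the direction $M$ is $-Y(s)MF(s)$. Hence $\partial_S\Upsilon=-\mathcal J$, where
\[
\mathcal JM=Y(T)MX_0+X_0MY(T)+\int_0^T\bigl(Y(s)MX(s)+X(s)MY(s)\bigr)\dd s ,
\]
$X_0=F(T)\Sigma_0F(T)^\top\succeq cI$ and $X(s)=F(s)DF(s)^\top\succeq0$. Use this formula to define $\mathcal J$ on all complex matrices. It is self-adjoint for the Frobenius inner product, with spectrum in an interval $[c_1,C_1]$, where $0<c_1<C_1$ depend only on $L,a,b$. After enlarging $C_1$, we also have $\|\mathcal JM\|\le C_1\|M\|$.

The map $\mathrm{Id}-\mathcal J/C_1$ thus has norm at most $1-c_1/C_1$ on the Schatten class of exponent $2$, and at most $2$ on that of exponent $\infty$. By the Riesz--Thorin theorem for Schatten classes \cite{PX}, its norm for the exponent $p$ is at most
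\[
(1-c_1/C_1)^{2/p}\,2^{1-2/p}.
\]
Choose $p>2$ so close to $2$ that this is at most $1-c_1/(2C_1)$. The Neumann series gives $\|\mathcal J^{-1}M\|_{(p)}\le C\|M\|_{(p)}$.

By the analytic implicit function theorem and uniqueness, $S_T$ is analytic in $T$, with derivative $\mathcal J^{-1}\partial_T\Upsilon$. Step~3 gives $\|\partial_T\Upsilon\|\le C$, so $\|\partial_TS_T\|_{(p)}\le C$. As a function of $(s,S)$, the co-state has $s$-derivative $\mathcal R(\Pi)$ and $S$-derivative $M\mapsto F(s)^\top MF(s)$. Both are bounded, and the second bound in \eqref{eq:reg} follows.

Finally, regard the right side of \eqref{eq:V} as a function of $(T,S)$. Its $S$-gradient is $\Upsilon-\Sf$, which vanishes at $S_T$. Its $T$-derivative is the right side of \eqref{eq:Vprime}. The bounds on $V$ and $V'$ follow from \eqref{eq:reg} and $|\tr(M_1M_2)|\le n\|M_1\|_{(p)}\|M_2\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
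Since $J\ge n\tau/(2L)$, any $b>\max\{1,2L\gamma\}$ deals with long horizons. For short horizons, let $a<1$. The constants below do not depend on $a$.

Put $f(y)=y^\top(\Sf-\Sigma_0)y$. Then $\E f(\xf)-\E f(x_0)=\|\Sf-\Sigma_0\|_{\rm F}^2\ge n/L$. Under both endpoint laws, $f$ and $|y|^2$ have variance at most $Cn$. Outside an event of probability $C/n$, Chebyshev's inequality therefore gives
\begin{equation}\label{eq:sep}
f(\xf)-f(x_0)\ge n/(2L),\qquad |x_0|+|\xf|\le C\sqrt n .
\end{equation}
These inequalities imply $|\xf-x_0|\ge c\sqrt n$.

Let $\zeta(t)=\int_0^te^{-As}\Gamma\dd w(s)$. The martingale $|\zeta(t)|^2-\E|\zeta(t)|^2$ has variance at most $Ca^2n$ at time $a$. By Doob's inequality, $\sup_{t\le a}|\zeta(t)|^2\le Can$ outside another event of probability $C/n$. Now
\[
\xf-x_0=(e^{A\tau}-I)x_0+\int_0^\tau e^{A(\tau-s)}Bu\dd s+e^{A\tau}\zeta(\tau).
\]
Off the two exceptional events, $\tau<a$ implies $c\sqrt n\le C\sqrt a\,(\sqrt n+\sqrt J)$. For small $a$, this forces $J\ge\gamma n$.

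For the optimal policy with $\tau\equiv T<a$, the same computation in $L^2$ gives
\[
n/L\le C\sqrt n\,\|\xf-x_0\|_{L^2}\le C\sqrt{an}\,\bigl(\sqrt n+\sqrt{V(T)}\bigr).
\]
Decreasing $a$ if necessary, we obtain $V(T)\ge\gamma n$.
\end{proof}

\section{}\label{app:B}

We use the following standard inequalities.

\begin{fact}\label{fact:tools}
Let $q\ge2$.
\begin{itemize}
\item[(a)] \emph{(Gaussian concentration and Hanson--Wright \cite{Ver}.)} If $y\sim\mathcal N(0,\Sigma)$, $\|\Sigma\|\le C$, and $M$ is symmetric, then
\begin{align*}
\|My\|_{L^q}&\le C\bigl(\|M\|_{\rm F}+\sqrt q\,\|M\|\bigr),\\
\|y^\top My-\tr M\Sigma\|_{L^q}&\le C\bigl(\sqrt q\,\|M\|_{\rm F}+q\|M\|\bigr).
\end{align*}
\item[(b)] If $\mathsf N=\int_0^Tf^\top\dd w$, then $\|\mathsf N\|_{L^q}\le C\sqrt q\,(\int_0^T\|f\|_{L^q}^2\dd t)^{1/2}$ \cite{CK}. Write $\langle\mathsf N\rangle=\int_0^T|f|^2\dd t$. For $\beta>0$ and $\ell\ge0$, the exponential supermartingale gives
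\[
\PP\bigl(\mathsf N\le-\beta\ell-\langle\mathsf N\rangle/(2\beta)\bigr)\le e^{-\ell}.
\]
\item[(c)] \emph{(Talagrand \cite{Tal}.)} For $\rho=\mathcal N(0,\Sigma)$, one has $\mathcal W_2^2(\nu,\rho)\le2\|\Sigma\|\,\mathrm{KL}(\nu\,|\,\rho)$.
\item[(d)] \emph{(Normal approximation \cite{CGS}.)} Let $\xi_i$ be independent and centered, with total variance $\varsigma^2>0$. If $g\sim\mathcal N(0,1)$ and $\psi$ is $1$-Lipschitz, then
\[
\Bigl|\E\psi\Bigl(\sum_i\xi_i\Bigr)-\E\psi(\varsigma g)\Bigr|\le C\varsigma^{-2}\sum_i\E|\xi_i|^3 .
\]
\end{itemize}
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Proposition~\ref{prop:reg} on $[a,b+1]$. The upper bound in \eqref{eq:main} follows from \eqref{eq:rigid}, which we prove first. We may assume that $\E J\le V^*+n\le Cn$, since otherwise \eqref{eq:rigid} is immediate. Set $u=0$ after $\tau$ and let the state continue to evolve. Then $\E\sup_{t\le b+1}|x(t)|^2\le Cn$.

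\step{1}{Decomposition of the cost}
Let $h=n^{-2}$ and $\mathcal T=(T^*+h\mathbb Z)\cap[a,b+1]$. Let $\sigma$ be the smallest point of $T^*+h\mathbb Z$ that is at least $\min\{\tau,b\}$. It is a stopping time bounded by $b+1$. On the event $\mathcal I=\{\tau\in[a,b]\}$, we have $\sigma\in\mathcal T$ and $0\le\sigma-\tau\le h$. Since no control acts after $\tau$,
\begin{equation}\label{eq:round}
\E\bigl[|x(\sigma)-\xf|^2;\mathcal I\bigr]\le Cnh=C/n .
\end{equation}

Define the deterministic matrices
\[
\widetilde\Pi(t)=\Pi_{\max\{t,T^*\}}(t),\qquad \Theta_T(t)=\Pi_T(t)-\widetilde\Pi(t)\quad(0\le t\le T).
\]
By \eqref{eq:reg} and \eqref{eq:norms},
\begin{equation}\label{eq:Theta}
\|\Theta_T(t)\|_{(p)}\le C|T-T^*|,\qquad \|\Theta_T(t)\|\le C\min\{1,n^{1/p}|T-T^*|\}.
\end{equation}
Let $z_T$ solve $\dd z_T=(A-G\Pi_T)z_T\dd t+\Gamma\dd w$ with $z_T(0)=x_0$. Each $z_T(t)$ is a centered Gaussian vector with covariance at most $CI$. Put
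\begin{align*}
\Xi&=\mathcal Q_0(\Pi_{T^*}(0))-\mathcal Q_{\rm f}(\Pi_{T^*}(T^*);\xf)+\int_0^\sigma x^\top\widetilde\Pi\,\Gamma\dd w,\\
Z(T)&=\mathcal Q_0\bigl(\Pi_T(0)-\Pi_{T^*}(0)\bigr)-\mathcal Q_{\rm f}\bigl(\Pi_T(T)-\Pi_{T^*}(T^*);\xf\bigr)+\int_0^Tz_T^\top\Theta_T\Gamma\dd w,\\
\mathsf N(T)&=\int_0^T(x-z_T)^\top\Theta_T\Gamma\dd w .
\end{align*}
Then $\E\Xi=0$, $\E\Xi^2\le Cn$ and $Z(T^*)=\mathsf N(T^*)=0$.

Identity \eqref{eq:id} holds simultaneously at the finitely many points of $\mathcal T$. Evaluating it at $T=\sigma$ gives
\begin{equation}\label{eq:dec}
J=V(\sigma)+\Xi+Z(\sigma)+\mathsf N(\sigma)+\mathcal E_\sigma+\mathrm{err}\qquad\text{on }\mathcal I .
\end{equation}
The last term accounts for replacing $\sigma$ by $\tau$ in the cost and $x(\sigma)$ by $\xf$ in $\mathcal Q_{\rm f}$. It satisfies
\[
|\mathrm{err}|\le Cnh+C(|x(\sigma)|+|\xf|)\,|x(\sigma)-\xf| .
\]
Thus $\E[|\mathrm{err}|;\mathcal I]\le C$ by \eqref{eq:round}.

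\step{2}{The policy-dependent remainder}
The difference $e=x-z_T$ satisfies
\[
\dot e=(A-G\Pi_T)e+B(u+B^\top\Pi_Tx),\qquad e(0)=0 .
\]
Hence $\sup_{t\le T}|e(t)|^2\le C\mathcal E_T$. By \eqref{eq:Theta} and $\min\{1,y\}^2\le y$, we get $\langle\mathsf N(T)\rangle\le\beta_T\mathcal E_T$ with $\beta_T=Cn^{1/p}|T-T^*|$.

Apply Fact~\ref{fact:tools}(b), with $\beta=\beta_T$ and $\ell=3\log n$, at each of the at most $Cn^2$ points of $\mathcal T\setminus\{T^*\}$. Outside an event of probability $C/n$,
\begin{equation}\label{eq:rem}
\mathsf N(T)+\mathcal E_T\ge-3\beta_T\log n\ge-C_2\sqrt n\,|T-T^*|\qquad\text{for all }T\in\mathcal T .
\end{equation}
The last inequality uses $p>2$.

\step{3}{The Gaussian fluctuation}
Let $4\le q\le q_n:=4+2\log n$. Since $\sqrt{q_n}\,n^{1/p}\le C\sqrt n$, the two bounds in Fact~\ref{fact:tools}(a) are at most $C\sqrt n\,\|M\|_{(p)}$ and $C\sqrt{nq}\,\|M\|_{(p)}$, respectively.

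Take $T<T'$ in $\mathcal T$, both within $r\le b+1$ of $T^*$, and put $\eta=T'-T$. On $[0,T]$,
\[
\frac{\mathrm d}{\mathrm dt}(z_T-z_{T'})=(A-G\Pi_T)(z_T-z_{T'})-G(\Pi_T-\Pi_{T'})z_{T'} .
\]
By \eqref{eq:reg} and Minkowski's inequality, $\|z_T(t)-z_{T'}(t)\|_{L^q}\le C\sqrt n\,\eta$. The same bound then holds for
\[
\Theta_Tz_T-\Theta_{T'}z_{T'}=\Theta_T(z_T-z_{T'})+(\Pi_T-\Pi_{T'})z_{T'} .
\]
On $[T,T']$, \eqref{eq:Theta} gives $\|\Theta_{T'}z_{T'}\|_{L^q}\le C\sqrt n\,r$. The two endpoint terms of $Z$ are covered by Fact~\ref{fact:tools}(a), since $x_0$ and $\xf$ are each Gaussian. Their joint law plays no role. With Fact~\ref{fact:tools}(b), we obtain
\[
\|Z(T)-Z(T')\|_{L^q}\le C\sqrt{nq}\,(\eta+r\sqrt\eta)\le C\sqrt{nq}\,\sqrt{r\eta}.
\]

Every grid point within $r$ of $T^*$ is reached from $T^*$ by at most one dyadic block of each length $2^jh\le r$. There are at most $2r/(2^jh)$ such blocks of that length. Therefore
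\[
\Bigl\|\max_{T\in\mathcal T,\ |T-T^*|\le r}|Z(T)|\Bigr\|_{L^q}
\le C\sqrt{nq}\;r\sum_{j\ge0:\ 2^jh\le r}\Bigl(\frac{2^jh}r\Bigr)^{\frac12-\frac1q}\le C\sqrt{nq}\;r .
\]
Thus the random variable
\[
H_r=C_2+\frac1{\sqrt n\,r}\max_{T\in\mathcal T,\ |T-T^*|\le r}|Z(T)|
\]
satisfies $\|H_r\|_{L^q}\le C_3\sqrt q$ for $4\le q\le q_n$. For $y\ge2eC_3$, use Markov's inequality with $q=\min\{q_n,(y/eC_3)^2\}$. After adjusting constants to cover smaller $y$, this gives $\PP(H_r>y)\le Ce^{-cy^2}+n^{-2}$. By the Cauchy--Schwarz inequality, there is $c_0>0$ such that
\begin{equation}\label{eq:tail}
\E(H_r-y)_+\le C\bigl(e^{-2c_0y^2}+n^{-1}\bigr)\qquad(y\ge0).
\end{equation}

\step{4}{Summation over scales}
Let
\[
\mathcal M=\max_{T\in\mathcal T}\Bigl(|Z(T)|+C_2\sqrt n\,|T-T^*|-\tfrac12U(T)\Bigr)_+ .
\]
For $k\ge0$, put $r_k=2^{-k}(b+1)$ and $\alpha_k=\sqrt n\,r_k$. Consider the nonempty shells $\{T\in\mathcal T:r_k/2<|T-T^*|\le r_k\}$. Let $T_k$ minimize $U$ on the $k$th shell, and put $y_k=U(T_k)/(2\alpha_k)$. By \eqref{eq:tail},
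\[
\E\mathcal M\le\sum_k\alpha_k\,\E(H_{r_k}-y_k)_+\le C+C\sum_k\alpha_ke^{-2c_0y_k^2}.
\]
We have $\sqrt n\,d(T_k)\ge\alpha_k/(2b+2)$. For a sufficiently large $s=s(L)$, the definition of $\Phi$ therefore gives $\alpha_ke^{-c_0y_k^2}\le C\Phi(s)$. The $k$th summand is thus at most $\min\{\alpha_k,C^2\Phi(s)^2/\alpha_k\}$. Since $(\alpha_k)$ is geometric,
\begin{equation}\label{eq:M}
\E\mathcal M\le C+C\Phi(s).
\end{equation}

Let $\mathcal B$ be the union of $\{\Xi>n/2\}$ and the exceptional events in Lemma~\ref{lem:far} and \eqref{eq:rem}. Then $\PP(\mathcal B)\le C/n$. Consider
\[
\mathcal D=J-V^*-\Xi-\tfrac12\min\{U(\tau),n\}.
\]
\begin{itemize}
\item On $\mathcal I\setminus\mathcal B$, we use \eqref{eq:dec}, \eqref{eq:rem} and $|U(\sigma)-U(\tau)|\le Cnh$ to get $\mathcal D\ge-\mathcal M-|\mathrm{err}|-C$.
\item On $\mathcal I^c\setminus\mathcal B$, we have $J\ge V^*+n$ and $\Xi\le n/2$, so $\mathcal D\ge0$.
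\item On $\mathcal B$, we have $\mathcal D\ge-Cn-|\Xi|$, and $\E[Cn+|\Xi|;\mathcal B]\le C$.
\end{itemize}
Taking expectations and using $\E\Xi=0$ and \eqref{eq:M} proves \eqref{eq:rigid}.

\step{5}{A policy with two final times}
Fix $T\in[a,b]\setminus\{T^*\}$. Put $M=\Pi_T(0)-\Pi_{T^*}(0)$ and $X=\mathcal Q_0(M)$. At time zero, choose $\tau=T$ if $X+U(T)<0$, and $\tau=T^*$ otherwise.

Conditioning $x_0$ on an event of probability $\pi$ determined by $x_0$ produces a law of relative entropy $\log(1/\pi)$. By Fact~\ref{fact:tools}(c), we can therefore generate an $\mathcal F_0$-measurable vector $\tilde x_0$ whose conditional law given $\tau$ is $\rho_0$, with
\[
\E|x_0-\tilde x_0|^2\le2L\log2 .
\]
Let $F,Y$ be the matrices of Appendix~\ref{app:A} for the chosen horizon $\tau$, and apply
\[
u(t)=-B^\top\Pi_\tau(t)x(t)-B^\top F(\tau-t)^\top Y(\tau)^{-1}F(\tau)(x_0-\tilde x_0).
\]
By \eqref{eq:Y}, $x(\tau)=F(\tau)\tilde x_0+\int_0^\tau F(\tau-t)\Gamma\dd w$. By \eqref{eq:end}, its conditional law given $\tau$ is exactly $\rf$, so the policy is admissible. By \eqref{eq:FY}, $\mathcal E_\tau\le C|x_0-\tilde x_0|^2$.

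In \eqref{eq:id}, the terminal term and the stochastic integral have zero mean given $\tau$. Consequently $\E J\le V^*-\E(-X-U(T))_++C$.

Diagonalization gives $X=\sum_i\mu_i(g_i^2-1)$, where the $g_i$ are independent standard normal variables and $|\mu_i|\le C$. The variance of $X$ is $\varsigma^2=2\sum_i\mu_i^2\ge c\|M\|_{\rm F}^2$. If $\varsigma>0$, the error in Fact~\ref{fact:tools}(d) is at most $C\max_i|\mu_i|\le C$. Also, $\E(g-y)_+\ge\PP(g\ge y+1)\ge ce^{-y^2}$ for $y\ge0$. Hence
\begin{equation}\label{eq:two}
\Delta\ge c\,\varsigma\exp\bigl(-U(T)^2/\varsigma^2\bigr)-C .
\end{equation}

\step{6}{Competitive horizons have different co-states}
Write $\{T,T^*\}=\{T_1,T_2\}$ with $T_1<T_2$. The pairs $(\Pi_{T_i},\Sigma_{T_i})$ solve the same differential equations and are bounded in operator norm. They have the same initial covariance, and their initial co-states differ by $\pm M$. Gr\"onwall's inequality gives
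\[
\|\Pi_{T_1}(t)-\Pi_{T_2}(t)\|_{\rm F}+\|\Sigma_{T_1}(t)-\Sigma_{T_2}(t)\|_{\rm F}\le C\|M\|_{\rm F}\qquad(t\le T_1).
\]
Their running costs $\frac12(\lambda+\tr\Pi G\Pi\Sigma)$ therefore differ by at most $C\sqrt n\,\|M\|_{\rm F}$ on $[0,T_1]$. On $[T_1,T_2]$, the running cost of the longer trajectory is at least $\lambda/2$. Thus
\[
U(T)\ge V(T_2)-V(T_1)\ge\tfrac12\lambda|T-T^*|-C\sqrt n\,\|M\|_{\rm F}.
\]

If $U(T)\le\lambda|T-T^*|/4$, it follows that $\varsigma\ge c_2\sqrt n\,d(T)$ for some $c_2=c_2(L)\in(0,1]$. The right side of \eqref{eq:two} increases with $\varsigma$. Hence the term indexed by $T$ in $\Phi(c_2^2)$ is at most $C(\Delta+1)$.

For every other $T\ne T^*$, including $T\notin[a,b]$, we have $U(T)\ge cn\,d(T)$. The corresponding term is at most $\sqrt n\,e^{-c^2n}\le C$. Therefore $\Phi(c_2^2)\le C(\Delta+1)$. Since $\Phi$ is nondecreasing, this proves the lower bound in \eqref{eq:main}.
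\end{proof}

\section{}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $P=\Pi_{T^*}(0)$ and $S=\Pi_{T^*}(T^*)$, so that $\dot\Pi_{T^*}(0)=-\mathcal R(P)$. Let $F_*$ be the optimal closed-loop transition matrix from $0$ to $T^*$.

\step{1}{Splitting the initial law}
Realize $x_0=m+y$, where $m$ and $y$ are independent, $\mathcal F_0$-measurable, and distributed as $\mathcal N(0,\Sigma_0/2)$. By \eqref{eq:end}, the matrix $\widehat\Sigma=\Sf-\frac12F_*\Sigma_0F_*^\top$ lies between $\Sf/2$ and $\Sf$. Let $\widehat V$ be the fixed-horizon value for the endpoints $(\Sigma_0/2,\widehat\Sigma)$. By \eqref{eq:end} and uniqueness, its co-state for the horizon $T^*$ is again $\Pi_{T^*}$.

Choose a horizon $T=T(m)\in[a/2,b+1]$. Steer the noisy system from $y$ to $\mathcal N(0,\widehat\Sigma)$ optimally in time $T$. Superpose the noise-free minimum-energy transfer from $m$ to $F_*m$. Given $m$, the terminal state has law $\mathcal N(F_*m,\widehat\Sigma)$. Its unconditional law is therefore $\rf$, for every measurable choice of $T(\cdot)$. The conditional expected cost is
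\begin{gather*}
\chi(T;m)=\widehat V(T)+\tfrac12m^\top\Psi(T)m,\\
\Psi(T)=(F_*-e^{AT})^\top W(T)^{-1}(F_*-e^{AT}).
\end{gather*}

\step{2}{Perturbing the horizon}
The identity $F_*-e^{AT^*}=-W(T^*)SF_*$ gives
\[
\Psi(T^*)=P-F_*^\top SF_*,\qquad \Psi'(T^*)=\mathcal R(P).
\]
The first equality and \eqref{eq:V} give $\E\chi(T^*;m)=V^*$. The second, together with \eqref{eq:Vprime} and $V'(T^*)=0$, gives
\[
H(m):=\partial_T\chi(T^*;m)=\tfrac12\bigl(m^\top\mathcal R(P)m-\tfrac12\tr\mathcal R(P)\Sigma_0\bigr).
\]
We have $\|H\|_{L^2}\ge c\|\mathcal R(P)\|_{\rm F}$ and, by Fact~\ref{fact:tools}(a), $\|H\|_{L^4}\le C\|\mathcal R(P)\|_{\rm F}$. H\"older's inequality yields $\E|H|\ge c\|\mathcal R(P)\|_{\rm F}$.

On $[a/2,b+1]$ we have $\|\Psi''\|\le C$, and Proposition~\ref{prop:reg} applies to $\widehat V$. Thus $\partial_T\chi$ is $C(n+|m|^2)$-Lipschitz there. Take $T(m)=T^*-\varepsilon\operatorname{sign}H(m)$ with $0\le\varepsilon\le a/2$. Then
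\[
\E J\le V^*-c\,\varepsilon\|\mathcal R(P)\|_{\rm F}+Cn\varepsilon^2 .
\]
Since $\|\mathcal R(P)\|_{\rm F}\le C\sqrt n$, we may take $\varepsilon=c'\|\mathcal R(P)\|_{\rm F}/n$ with $c'=c'(L)$ small. This proves \eqref{eq:small}.

\step{3}{The equality case}
Any problem in the second assertion satisfies Assumption~\ref{ass} for some $L$. If $\Delta=0$, then \eqref{eq:small} gives $\mathcal R(P)=0$, so $\Pi_{T^*}\equiv P$.

Conversely, suppose that $\Pi_{T^*}\equiv P$. Then \eqref{eq:Vprime} gives $\lambda+\tr(PD)=0$, and \eqref{eq:V} gives $V^*=\frac12\tr P(\Sigma_0-\Sf)$. For any admissible policy, It\^o's formula at $\tau$ yields
\[
\E J=\tfrac12\tr P(\Sigma_0-\Sf)+\tfrac12\E\int_0^\tau|u+B^\top Px|^2\dd t\ \ge\ V^* .
\]
Hence $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
The proof of Proposition~\ref{prop:norm} applies to these endpoint laws, and it shifts $V^*,\Vs,C_{\rm sync},C_{\rm ff}$ by the same constant. We work with the normalized problem. Drawing a pair $(i,j)$ from $\pi$ at time zero and steering between those components is admissible. Thus $\Vs\le C_{\rm ff}$ and $V^*\le C_{\rm sync}$.

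Put $\ell=\log(2nK)$. The value $V_{ij}(T)$ is the value for the centered components plus the minimum energy for the means. Hence $V_{ij}(1)\le\gamma n$ for some $\gamma=\gamma(L)$, and all four values lie in $[0,\gamma n]$. We may therefore assume that $\ell\le c_3n$ for a small $c_3=c_3(L)$, and consider only policies with $\E J\le\gamma n$.

Enlarge the probability space with labels $\mathbf i,\mathbf j$, drawn from the posterior component probabilities given $x_0$ and $\xf$, respectively. Given $\mathbf i=i$, the vector $x_0$ has the law of initial component $i$. The corresponding statement holds for $\xf$ and $\mathbf j$. The joint law of the labels is a coupling of $w^0$ and $w^{\rm f}$. We do not add the labels to the filtration.

\step{1}{Uniform concentration}
Let $f$ be a quadratic polynomial with $\|\nabla^2f\|\le C$ and $|\nabla f(0)|\le C\sqrt n$. Under any one component, Fact~\ref{fact:tools}(a) and the Gaussian moment bound for the linear part give $\|f-\E f\|_{L^q}\le C(\sqrt{nq}+q)$. Taking $q=3\ell$, we find
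\begin{equation}\label{eq:conc}
\PP\bigl(|f-\E f|>C\sqrt{n\ell}\bigr)\le(2nK)^{-3}.
\end{equation}

Let $\bar m=(m_0^i+m_{\rm f}^j)/2$, and consider
\[
f_{ij}(y)=(m_{\rm f}^j-m_0^i)^\top y+(y-\bar m)^\top(\Sf^j-\Sigma_0^i)(y-\bar m).
\]
Its mean under terminal component $j$ exceeds its mean under initial component $i$ by $|m_{\rm f}^j-m_0^i|^2+\|\Sf^j-\Sigma_0^i\|_{\rm F}^2\ge n/L$. Apply \eqref{eq:conc} to $x_0$ conditionally on $\mathbf i$, with a union bound over $j$. Do the same for $\xf$ conditionally on $\mathbf j$, with a union bound over $i$. If $c_3$ is small, \eqref{eq:sep} holds for $f_{\mathbf{ij}}$ outside an event of probability $C/n$.

The rest of the proof of Lemma~\ref{lem:far} is unchanged. It gives $a<1<b$, depending only on $L$, such that, outside an event of probability $C/n$,
\begin{equation}\label{eq:farmix}
\tau\notin[a,b]\quad\Longrightarrow\quad J\ge\gamma n\ge V_{\mathbf{ij}}(1).
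\end{equation}

\step{2}{Completion of squares with means}
Fix $i,j$ and $T\in[a,b+1]$. Let $\Pi$ be the co-state for the two component covariances, and put
\[
\nu(t)=-e^{A^\top(T-t)}W(T)^{-1}(m_{\rm f}^j-e^{AT}m_0^i).
\]
Let $\mu(t)$ be the noise-free trajectory from $m_0^i$ to $m_{\rm f}^j$ under the minimum-energy control $-B^\top\nu$. Define
\[
\varphi(t,y)=\tfrac12(y-\mu)^\top\Pi(y-\mu)+\nu^\top(y-\mu).
\]
By Proposition~\ref{prop:reg}, $\|\nabla^2\varphi\|\le C$ and $|\nabla\varphi(t,y)|\le C(\sqrt n+|y|)$. Apply \eqref{eq:id} to $x-\mu$ and It\^o's formula to $\nu^\top(x-\mu)$. Dropping the nonnegative square gives
\begin{equation}\label{eq:idmix}
\frac12\int_0^T(\lambda+|u|^2)\dd t\ \ge\ V_{ij}(T)+\bar\varphi_0(x_0)-\bar\varphi_T(x(T))+\mathsf N_{ijT}.
\end{equation}
Here $\bar\varphi_0$ is $\varphi(0,\cdot)$ centered under initial component $i$, $\bar\varphi_T$ is $\varphi(T,\cdot)$ centered under terminal component $j$, and $\mathsf N_{ijT}=\int_0^T\nabla\varphi(t,x)^\top\Gamma\dd w$.

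\step{3}{Evaluation at the realized labels and time}
Set $u=0$ after $\tau$. Define $\mathcal T,\sigma,\mathcal I$ as in Step~1 of Appendix~\ref{app:B}, with $1$ in place of $T^*$. The rounding error again has expectation at most $C$.

There are at most $CK^2n^2$ triples $(i,j,T)$ with $T\in\mathcal T$. By \eqref{eq:conc} and the same conditional union bounds, $\bar\varphi_0(x_0)$ and $\bar\varphi_T(\xf)$ for the triple $(\mathbf i,\mathbf j,\sigma)$ are bounded in absolute value by $C\sqrt{n\ell}$ on $\mathcal I$, outside an event of probability $C/n$.

All the quadratic variations $\langle\mathsf N_{ijT}\rangle$ are bounded by the single variable $\mathcal V=C\int_0^{b+1}(n+|x|^2)\dd t$, and $\E\mathcal V\le Cn$. Apply Fact~\ref{fact:tools}(b) with $\beta=\sqrt{n/\ell}$ and tail parameter $3\ell$. Outside an event of probability $C/n$, every triple satisfies
\[
\mathsf N_{ijT}\ge-3\sqrt{n\ell}-\tfrac12\sqrt{\ell/n}\;\mathcal V .
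\]

Put $\sigma'=\sigma$ on $\mathcal I$ and $\sigma'=1$ otherwise. Off the exceptional events, use \eqref{eq:idmix} on $\mathcal I$ and \eqref{eq:farmix} on its complement. On the exceptional events, whose total probability is at most $C/n$, use $J\ge0\ge V_{\mathbf{ij}}(\sigma')-Cn$. Taking expectations gives
\[
\E J\ \ge\ \E V_{\mathbf{ij}}(\sigma')-C\sqrt{n\ell}.
\]
The expectation on the right is at least $C_{\rm ff}$. If $\tau$ is deterministic, then so is $\sigma'$, and that expectation is at least $C_{\rm sync}$. Taking the infimum over each class of policies proves both bounds.
\end{proof}

\end{document}
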